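# A short proof of local quadratic convergence for the fast nonlinear autocorrelation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FastNA algorithm of Shi and Zhang separates mixed signals by means of their nonlinear autocorrelation. Their theorem says that, for independent sources with zero linear autocorrelation at the chosen lag, it converges locally and at least quadratically to any separating vector satisfying a nondegeneracy condition. We give a short proof. Leaving out one source at a time shows that each coordinate of the update is bounded by a constant times the square of the same coordinate of the current vector, and the theorem follows from this inequality. Expectations are exact, as in the original, and we replace its implicit smoothness assumptions by an explicit Lipschitz and moment condition. One degenerate case, which cannot occur for even nonlinearities, needs a sign correction. Examples show that locality, the sign correction and the regularity condition cannot be dropped.

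*Keywords:* Blind source separation (BSS); Independent component analysis (ICA); Nonlinear autocorrelation; Fixed-point algorithm; Quadratic convergence

## 1. Introduction

Blind source separation (BSS) seeks unknown signals of which only mixtures are observed. Its methods differ in the property of the signals that they exploit: non-Gaussianity, as in independent component analysis (ICA) [3,4], linear autocorrelation [12], nonstationarity of variance [5], or nonlinear autocorrelation [7,9,10]. For the last of these, Shi and Zhang [10] introduced FastNA, a fixed-point algorithm modelled on FastICA [4]. Their Theorem 1 states that it converges at least quadratically.

The proof in [10], the only one we know, follows the FastICA analysis in [4]. The nonlinearity and its first two derivatives are each expanded to second order at a separating vector. The expansions are then multiplied and the expectations sorted, in a calculation that is not displayed. For FastICA there is also a dynamical approach. Shen, Kleinsteuber and Hüper [8] use fibre bundles to handle sign flips. Wei [13], for even nonlinearities, computes the Jacobian of the normalized update and checks that it vanishes at a separating vector.

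In this paper, we prove the theorem from one inequality. Let $\mathbf p$ be the weight vector in source coordinates and $F(\mathbf p)$ its update before normalization. For independent sources with zero lagged correlation, and under condition (R) below,

$$|F_j(\mathbf p)|\le Cp_j^2\qquad\text{for every unit vector }\mathbf p\text{ and every }j. \tag{1}$$

To see this, we remove source $j$ from the output and leave the others untouched. No cross terms between sources arise, no series are multiplied, and neither $F$ nor its normalization is differentiated. The inequality gives both the fixed points and the local rate.

The device is not new. It is the approximate Gaussian integration by parts familiar from Stein's method [11], random matrices [6] and spin glasses [2]. The exact Gaussian identity was connected with the FastICA update by Blanchard et al. [1]. Our contribution is to observe that every coordinate of the FastNA update is an error term of this kind. The proof below is self-contained.

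## 2. Nonlinear autocorrelation and FastNA

### 2.1. Objective function

The observations are $\mathbf x(t)=\mathbf A\mathbf s(t)$, where $\mathbf A$ is an invertible $n\times n$ matrix and the sources $s_1,\dots,s_n$ are mutually independent, with mean zero and variance one. Whitening gives $\tilde{\mathbf x}=\mathbf V\mathbf x=\mathbf Q\mathbf s$, with $\mathbf Q=\mathbf{VA}$ orthogonal. The $i$th row of $\mathbf Q^{-1}$, written as a column, is the separating vector $\mathbf b_i=\mathbf Q\mathbf e_i$.

We omit $t$ and mark evaluation at $t-\tau$ by a subscript $\tau$. For a unit vector $\mathbf w$, put $y=\mathbf w^{\mathrm T}\tilde{\mathbf x}$. The objective function of [9,10] is $E\{G(y)G(y_\tau)\}$, where $G$ is a nonlinear function with derivative $g$.

It is convenient to treat a signal and its delayed copy as a point of the plane. Set

$$\mathbf z_j=(s_j,s_{j\tau})^{\mathrm T},\qquad H(v_1,v_2)=G(v_1)G(v_2),\qquad \rho^2=\sum_{j=1}^n\|\mathbf z_j\|^2 .$$

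We write $D^2H$ for the Hessian of $H$ and $\Delta H$ for its trace. Matrices carry the operator norm.

The proof in [10] uses the fourth derivative of $G$ and takes expectations of Taylor remainders, without stating conditions for doing so. We assume the following throughout Section 2.

**(R)** $G$ is twice continuously differentiable, and $D^2H$ has a (random) Lipschitz constant $L$ on the disc $\|\mathbf v\|\le\rho$ such that

$$C:=E\{L(2\rho+\tfrac12\rho^3)\}<\infty .$$

For both nonlinearities used in [10], $G(u)=u^2$ and $G(u)=\log\cosh u$, the third derivatives of $H$ grow at most linearly. For these, (R) holds whenever the sources have finite fourth moments.

### 2.2. Learning algorithm

One step of FastNA [10, Eq. (15)] is

$$\begin{aligned}\mathbf w\leftarrow{}&E\{g(y)G(y_\tau)\tilde{\mathbf x}+G(y)g(y_\tau)\tilde{\mathbf x}_\tau\}-E\{g'(y)G(y_\tau)+G(y)g'(y_\tau)\}\mathbf w\\&-E\{g(y)g(y_\tau)\}\,E\{\tilde{\mathbf x}\tilde{\mathbf x}_\tau^{\mathrm T}+\tilde{\mathbf x}_\tau\tilde{\mathbf x}^{\mathrm T}\}\mathbf w,\qquad\qquad \mathbf w\leftarrow\mathbf w/\|\mathbf w\|.\end{aligned} \tag{2}$$

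If the sources have zero autocorrelation at lag $\tau$, then $E\{\mathbf s\mathbf s_\tau^{\mathrm T}\}=\mathbf 0$ and the third term vanishes. (Eq. (16) of [10] merges the two expectations in this term. The theorem concerns (2), so we work from (2).) In the coordinates $\mathbf p=\mathbf Q^{\mathrm T}\mathbf w$, the step is then $\mathbf p\leftarrow T(\mathbf p)=F(\mathbf p)/\|F(\mathbf p)\|$, where

$$F_j(\mathbf p)=E\{\mathbf z_j^{\mathrm T}\nabla H(\mathbf y)-p_j\Delta H(\mathbf y)\},\qquad \mathbf y=(y,y_\tau)^{\mathrm T}=\sum_{k=1}^np_k\mathbf z_k . \tag{3}$$

By the Cauchy–Schwarz inequality, $\mathbf y$ and all its partial sums lie in the disc $\|\mathbf v\|\le\rho$. On this disc, $\|D^2H\|\le c+L\rho$ and $\|\nabla H\|\le c+c\rho+L\rho^2$ for a constant $c$. Hence the integrands in (2), (3) and the proof below are bounded by a constant multiple of the integrable variable $1+\rho^2+L(\rho+\rho^3)$. Their expectations therefore exist, and $F$ is continuous by dominated convergence.

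### 2.3. Convergence analysis

Fix a source $i$. The nondegeneracy constant of [10] is

$$\lambda_+=E\{s_ig(s_i)G(s_{i\tau})+s_{i\tau}g(s_{i\tau})G(s_i)-g'(s_i)G(s_{i\tau})-g'(s_{i\tau})G(s_i)\}.$$

Let $\lambda_-$ be the same quantity for the source $-s_i$. Then $F_i(\pm\mathbf e_i)=\pm\lambda_\pm$ by (3), and $\lambda_-=\lambda_+$ if $G$ is even. We measure the error by

$$\varepsilon(\mathbf p)=\Big(\sum_{j\ne i}p_j^2\Big)^{1/2},$$

the sine of the angle between $\mathbf w$ and $\mathbf b_i$. The distance from $\mathbf w$ to $\{\mathbf b_i,-\mathbf b_i\}$ lies between $\varepsilon$ and $\sqrt2\,\varepsilon$.

**Theorem 1** (Shi and Zhang [10]). *Suppose that (R) holds and that*

- (a) *the pairs $(s_j,s_{j\tau})$, $j=1,\dots,n$, are mutually independent;*
- (b) *$E\{s_js_{j\tau}\}=0$ for every $j$;*
- (c) *$\lambda_+\ne0$.*

*Then there is a constant $K$ such that, from every unit vector close enough to $\mathbf b_i$, the iterates of (2) are well defined and converge up to sign to $\mathbf b_i$, and their errors satisfy $\varepsilon_{k+1}\le K\varepsilon_k^2$. In the exceptional case $\lambda_+<0=\lambda_-$, which is impossible for even $G$, this holds provided that the sign of $\mathbf w$ is reversed after each step.*

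**Proof.** We first prove (1). Fix $j$ and let $\mathbf u=\mathbf y-p_j\mathbf z_j$ be the output with source $j$ left out. By (a) and (b), $\mathbf z_j$ is independent of $\mathbf u$ and has mean zero and identity covariance. Hence

$$E\{\mathbf z_j^{\mathrm T}\nabla H(\mathbf u)\}=0,\qquad E\{\mathbf z_j^{\mathrm T}D^2H(\mathbf u)\mathbf z_j\}=E\{\Delta H(\mathbf u)\},$$

and (3) can be rewritten as

$$F_j(\mathbf p)=E\big\{\mathbf z_j^{\mathrm T}\big[\nabla H(\mathbf y)-\nabla H(\mathbf u)-D^2H(\mathbf u)(\mathbf y-\mathbf u)\big]\big\}-p_jE\big\{\Delta H(\mathbf y)-\Delta H(\mathbf u)\big\}. \tag{4}$$

Since $\|\mathbf y-\mathbf u\|\le|p_j|\rho$ and $D^2H$ is $L$-Lipschitz, the square bracket has norm at most $\frac12Lp_j^2\rho^2$, and $|\Delta H(\mathbf y)-\Delta H(\mathbf u)|\le2L|p_j|\rho$. Thus $|F_j(\mathbf p)|\le Cp_j^2$, which is (1).

In particular, $F(\pm\mathbf e_i)=\pm\lambda_\pm\mathbf e_i$. By (c) and continuity, $\|F\|\ge m>0$ near $\mathbf e_i$, and also near $-\mathbf e_i$ if $\lambda_-\neq0$. At such points, (1) gives

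$$\varepsilon(T(\mathbf p))\le\frac1m\sum_{j\ne i}|F_j(\mathbf p)|\le K\varepsilon(\mathbf p)^2,\qquad K=C/m. \tag{5}$$

It remains to iterate. For small $\delta$, the set $\{\varepsilon\le\delta\}$ consists of two spherical caps, centred at $\pm\mathbf e_i$. If $\lambda_-\ne0$, let $U$ be their union. If $\lambda_-=0$, let $U$ be the cap at $\mathbf e_i$. In that case we may assume $F_i>0$ on $U$, because the sign reversal replaces $F$ by $-F$ when $\lambda_+<0$. Choose $\delta$ so that (5) holds on $U$ and $K\delta\le\frac12$. Then $T$ maps $U$ into itself and at least halves the error. So $\varepsilon_k\to0$, and (5) gives the rate. □

**Remark.** Condition (a) agrees with the model of [10], in which all sources are independent. The proof also works if $\mathbf z_i$ is independent of the family $(\mathbf z_j)_{j\ne i}$, whose members are merely uncorrelated with one another. For $j\ne i$, take $\mathbf u=p_i\mathbf z_i$. Then $\mathbf u$ is independent of $(\mathbf z_j,\mathbf y-\mathbf u)$ and $E\{(\mathbf y-\mathbf u)\mathbf z_j^{\mathrm T}\}=p_j\mathbf I$, so (4) still holds. As $\|\mathbf y-\mathbf u\|\le\varepsilon\rho$ and $|p_j|\le\varepsilon$, we get $|F_j|\le C\varepsilon^2$. The rest is unchanged, with $K=nC/m$.

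## 3. Examples

The proof in [10] is local, but the statement there does not mention the starting point, the exceptional sign case or regularity. The following examples, which the proof does not use, show that none of these qualifications can be omitted. In each, $n=2$, $i=1$, and the sources are independent of each other and i.i.d. in time. Then (a) and (b) hold, and (3) becomes

$$F_j(\mathbf p)=2E\{G(y)\}\,E\{s_jg(y)-p_jg'(y)\}. \tag{6}$$

### 3.1. The starting point

Let both sources be uniform on $\{-1,1\}$, and let $G(u)=\cos au$ with $a=\sqrt2\,\pi$. Put $J=\cos(ap_1)\cos(ap_2)$. Where $J\ne0$, Eq. (6) gives

$$F_j(\mathbf p)=2aJ^2\,(ap_j-\tan ap_j).$$

Condition (R) is clear, and (c) holds because $a\approx4.44$ while $\tan a\approx3.62$. Now let $\mathbf p^*=(1,1)^{\mathrm T}/\sqrt2$, so that $ap_j^*=\pi$. Since $x-\tan x=\pi+O(|x-\pi|^3)$, we have $T(\mathbf p)=\mathbf p^*+O(\|\mathbf p-\mathbf p^*\|^3)$. Thus an open set of starting points is attracted to a vector that separates neither source. Spurious attractors of FastICA are studied in [13].

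### 3.2. The sign

Let each source equal $2$ with probability $\frac15$ and $-\frac12$ with probability $\frac45$. Its first four moments are $0,1,\frac32,\frac{13}4$. For $G(u)=9u^4+2u^3-36$, condition (R) holds and (6) gives

$$\lambda_\pm=2\left(-\tfrac{27}4\pm3\right)(9\pm9),$$

so $\lambda_+=-135$ and $\lambda_-=0$. Without the sign correction, the algorithm started exactly at $\mathbf e_1$ moves to $-\mathbf e_1$ and then tries to normalize the zero vector. Wei [13] notes that non-even nonlinearities cause a difficulty with signs in FastICA.

### 3.3. Regularity

Let $s_1$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$, and let $s_2$ be uniform on $\{-1,1\}$. The function $G(u)=|u|^{5/2}$ is twice continuously differentiable, but $g'$ is not Lipschitz at $0$. Here $\lambda_\pm=5\sqrt2/4$, so (c) holds. For small $p_2>0$, splitting according to whether $s_1=0$ gives

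$$E\{s_2g(y)-p_2g'(y)\}=-\tfrac58p_2^{3/2}+O(p_2^3).$$

Since $E\{G(y)\}\to2^{1/4}$, it follows that $\varepsilon(T(\mathbf p))\sim2^{-1/4}\varepsilon(\mathbf p)^{3/2}$. The order of convergence is only $3/2$.

## 4. Concluding remarks

Under the hypotheses of Theorem 1, the local quadratic convergence of FastNA comes down to identity (4). The correction term $p_j\Delta H$ cancels the first-order contribution of source $j$, whatever the weights of the other sources may be. The cancellation rests on independence and unit covariance, as it does in [4,10,13]. The simplification comes from using it one source at a time, at the current iterate, instead of expanding in all directions at the solution.

The argument uses neither the product form of $H$ nor the fact that $\mathbf z_j$ has two components. With scalar $\mathbf z_j=s_j$ and $H=G$, it proves the corresponding local theorem for one-unit FastICA under the analogous assumptions. Like the theorem in [10], our result concerns a single unit and exact expectations.
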